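\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\TV}{d_{\rm TV}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\step}[1]{\smallskip\noindent$\bullet$~#1:}

\title[Annealing without noise]{Annealing without noise: CBO with average drift on two classes of rough landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
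We study consensus based optimization with average drift (Ad-CBO) without noise, with a fixed weight parameter and with as few as $d+1$ particles in dimension $d$. For two classes of objective functions, we show that the average drift turns fine-scale structure into a temperature. The first class is $f(x)+g(\omega x)$, where $f$ is a smooth, possibly nonconvex trend with bounded Hessian and linearly growing gradient, and $g$ is analytic, periodic and nondegenerate. For initial data with a density, the law of the consensus point converges to a Gibbs measure of $f$ with an explicit temperature. Here first $\omega\to\infty$, and then the contraction factor tends to one through transcendental values. In the second class the objective is fixed: it is any Lipschitz function on the torus plus a fractional Brownian field of any amplitude and Hurst index $H\in(74/75,1)$. Starting from any regular simplex of edge at most $1/2$, the consensus point converges in probability to the global minimizer as the drift grows and the contraction slows along an explicit curve. For short-range Gaussian roughness, we also obtain a polynomial iteration bound under a logarithmic Sobolev inequality.
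\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}
Objective functions that come from simulation or data often have two scales: a few large basins, covered by many small oscillations \cite{DDSW,KT}. An optimizer has to pass the small local minima and also cross the barriers between the large basins. The usual remedy for both difficulties is to inject noise.

Consensus based optimization (CBO) \cite{PTTM} moves $N$ particles toward their average with weights $e^{-\beta L}$, where $L$ is the objective function. Its global convergence theory rests on the Laplace principle, which needs large $\beta$, and mostly on the mean-field limit, which needs large $N$ \cite{CCTT,FKR,FHKM}. Exponential dependence on the dimension has recently been removed for separable objectives and their linear transformations \cite{BRV,FR}. For fixed $N$ there are error estimates for well-prepared initial data \cite{HJK}, and a noise-free result in dimension one \cite{CK}. Without noise, however, CBO never leaves the convex hull of its initial particles.

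To overcome this, Bae, Ha, Min, Yoo and Yoon \cite{BHMYY} added an \emph{average drift} of strength $\lambda_1$, which translates the whole swarm toward the weighted average. In their experiments the resulting algorithm (Ad-CBO), run without noise, outperforms noisy CBO. They suggest that the drift frees the swarm from suboptimal points. Their error estimate does not explain this. It bounds only the essential infimum of the final objective value, under a hypothesis that becomes more restrictive as $\lambda_1$ grows. Thus the basic question remains: \emph{can the average drift replace noise as a mechanism of global search?} On a smooth function a small noise-free swarm performs gradient descent and is trapped (Remark \ref{R3}). We prove that for two classes of rough functions the answer is yes, with $N=d+1$ and $\beta$ fixed.

First, let $L(x)=f(x)+g(\omega x)$ on $\R^d$. The trend $f$ is smooth, with bounded Hessian and linearly growing gradient, and may have any number of basins. The profile $g$ is analytic, periodic and nondegenerate, like the cosine term of the Rastrigin function. Let the initial data have a density, and let $\lambda_0$ and $h$ be the contraction rate and the time step. We send first $\omega\to\infty$, and then $\lambda_0h\to0$ outside a countable set, with $(\lambda_0+\lambda_1)h$ fixed. Theorem \ref{T1} shows that the law of the consensus point converges to
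\[
\frac{e^{-f/T}\,dx}{\int e^{-f/T}},\qquad T=\frac{(\lambda_0+\lambda_1)h}{2\beta}\cdot\frac{S-1/N}{1-S},
\]
where $S\in(1/N,1)$ is an explicit constant depending on $g,\beta,N$. The limit does not depend on where the swarm started, and it concentrates on the global minimizers of $f$ when $(\lambda_0+\lambda_1)h$ is small.

Second, we fix the objective function. Let $L=f+V$ on the torus, where $f$ is any Lipschitz function and $V$ is a fractional Brownian field of arbitrarily small amplitude and Hurst index $H\in(74/75,1)$. As in smoothed analysis \cite{ST}, $V$ is drawn once, and the algorithm is then deterministic. We also fix $\beta$ and an initial regular simplex of edge at most $1/2$. Theorem \ref{T3} shows that the consensus point converges in probability to the global minimizer of $L$ as $\lambda_1\to\infty$ and $\lambda_0\to0$ along an explicit curve. This follows from a non-asymptotic estimate (Theorem \ref{T2}). For Gaussian roughness of sufficiently short range, the same estimate gives an iteration bound that is polynomial in $d$ and in the inverse logarithmic Sobolev constant (Corollary \ref{C1}). To our knowledge, these are the first global convergence theorems for a noise-free consensus method with fixed $N$ and $\beta$ in which the minimizer may lie outside the initial convex hull, behind barriers of arbitrary height.

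The idea that fine-scale structure makes deterministic descent behave randomly is due to Kong and Tao \cite{KT}, whose work on gradient descent is the closest to ours. They show that limits of nondegenerate invariant measures, assumed to exist, are invariant for a random map. They approximate these by Gibbs measures when the trend is strongly convex and the oscillation is isotropic. Theorem \ref{T1} needs none of these three assumptions. Isotropy is replaced by the exchangeability of the weights of the particles. Related ideas are descent driven by an external chaotic signal \cite{LWS}, diffusion limits of strongly expanding maps \cite{BDZ}, annealing by noisy gradient estimates \cite{GM,MC}, and the interpretation of CBO as a gradient method \cite{RKGF}. The formal mean-field analysis in \cite{DDSW} finds that ensemble Kalman methods average oscillations out. We use the fluctuation that remains when $N$ is finite.

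Section \ref{sec:2} reduces Ad-CBO to a recursion for the mean. Sections \ref{sec:3} and \ref{sec:4} treat the two classes of objective functions, and Section \ref{sec:5} lists limitations and open questions. Appendix \ref{apdx} proves a free energy estimate used in Section \ref{sec:4}.

\medskip
\noindent{\bf Notation}: We write $[N]=\{1,\dots,N\}$, $\TT^d=\R^d/\Z^d$ and $\osc U=\max U-\min U$. The Euclidean norm is $\|\cdot\|$, and $\TV$ is the total variation distance between laws. The orthogonal projection of $\R^N$ onto ${\bf 1}^\perp$, where ${\bf 1}=(1,\dots,1)$, is $\Pi$. Functions on $\TT^d$ are identified with periodic functions on $\R^d$.

\section{Preliminaries}\label{sec:2}
For $a\in\R^N$ put $w_i(a)=e^{-\beta a_i}/\sum_je^{-\beta a_j}$. These weights do not change when a constant is added to all $a_j$. The discrete Ad-CBO algorithm of \cite{BHMYY} without noise is
\begin{equation}\label{adcbo}
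x_{n+1}^i=x_n^i-\lambda_0h(x_n^i-M_n)-\lambda_1h(\bar x_n-M_n),\qquad i\in[N],
\end{equation}
where $\bar x_n=\frac1N\sum_ix_n^i$ and $M_n=\sum_iw_i\big((L(x_n^j))_j\big)x_n^i$. We use the parameters
\[
q:=1-\lambda_0h\in(0,1),\qquad\gamma:=(\lambda_0+\lambda_1)h>0,
\]
and the initial shape $\zeta_i:=x_0^i-\bar x_0$. Averaging \eqref{adcbo} over $i$ and subtracting gives
\begin{equation}\label{mean}
x_n^i=\bar x_n+q^n\zeta_i,\qquad
\bar x_{n+1}=\bar x_n+\gamma q^n\sum_{i}w_i\big((L(\bar x_n+q^n\zeta_j))_j\big)\zeta_i .
\end{equation}
Hence all particles converge to a consensus point $x_\infty=\bar x_\infty$, and
\begin{equation}\label{tail}
\|x_\infty-\bar x_n\|\le\frac{\gamma q^n}{1-q}\max_i\|\zeta_i\|,\qquad
x_\infty\in\bar x_0+\Big(1+\frac{\lambda_1}{\lambda_0}\Big)\mathrm{Conv}\{\zeta_i\}.
\end{equation}
So a minimizer in general position and far from the swarm can be reached only if $N\ge d+1$ and $\lambda_1/\lambda_0$ is large.

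The following heuristic guides both proofs. On a rough landscape the weights at successive steps resemble independent exchangeable random vectors. Then the mobility of $\bar x_n$ in the large-scale landscape and the covariance of its fluctuations are both multiples of $\sum_i\zeta_i\zeta_i^\top$. This is the Einstein relation of a Langevin diffusion. The diffusion runs for a total time proportional to $\gamma\sum_nq^{2n}\asymp1+\lambda_1/\lambda_0$, so the average drift supplies the time needed to cross barriers.

We also recall some standard facts \cite{BGL}. For a Lipschitz function $U$ on $\TT^d$ and $T>0$, let $\pi_T^U$ be the probability density proportional to $e^{-U/T}$. The free energy is
\begin{equation}\label{free}
F_T(U):=-T\log\int_{\TT^d}e^{-U/T}=\min_\rho\Big(\int U\rho+T\int\rho\log\rho\Big),
\end{equation}
where $\rho$ ranges over probability densities. Since $\int\rho\log\rho\ge0$, it is nondecreasing in $T$, and it tends to $\min U$ as $T\to0$. Let $\alpha=\alpha(U,T)$ be the largest constant for which the logarithmic Sobolev inequality
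\begin{equation}\label{lsi}
\alpha\int\rho\log\frac{\rho}{\pi_\theta^U}\le\theta\int\Big\|\nabla\log\frac{\rho}{\pi_\theta^U}\Big\|^2\rho
\end{equation}
holds for all positive Lipschitz densities $\rho$ and all $\theta\in[T/8,T]$. The Holley--Stroock perturbation lemma and the inequality for the uniform measure give
\begin{equation}\label{HS}
\alpha(U+U',T)\ge e^{-8\osc U'/T}\alpha(U,T),\qquad\alpha(U,T)\ge Te^{-8\osc U/T}.
\end{equation}

\section{Discrete Ad-CBO with an oscillatory objective function}\label{sec:3}
In this section $L(x)=L_\omega(x):=f(x)+g(\omega x)$, and we assume the following.
\begin{itemize}
\item[(A1)] $f\in C^\infty(\R^d)$ is bounded below, $\nabla^2f$ is bounded, and $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|/\|x\|>0$.
\item[(A2)] $g$ is real analytic on $\TT^d$, and the values of $\nabla g$ span $\R^d$.
\item[(A3)] $N\ge d+1$, and $(x_0^1,\dots,x_0^N)$ has a fixed density on $\R^{Nd}$.
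\end{itemize}
An example is $g(y)=10\sum_l(1-\cos2\pi y_l)$ with i.i.d.\ Gaussian or uniform initial data.

Let $\theta_n^j$, $n\ge0$, $j\in[N]$, be i.i.d.\ uniform on $\TT^d$ and independent of the initial data. Define
\begin{equation}\label{temp}
S:=\E\sum_iw_i\big((g(\theta_0^j))_j\big)^2\in\Big(\frac1N,1\Big),\qquad T:=\frac{\gamma}{2\beta}\cdot\frac{S-1/N}{1-S}.
\end{equation}
We compare \eqref{mean} with the chain
\begin{equation}\label{chain}
X_0=\bar x_0,\qquad X_{n+1}=X_n+\gamma q^n\sum_iw_i\big((f(X_n+q^n\zeta_j)+g(\theta_n^j))_j\big)\zeta_i .
\end{equation}
It has a limit $X_\infty$ and satisfies the same bound \eqref{tail}.

\begin{lemma}\label{L1}
Suppose that {\rm(A1)--(A3)} hold and $q$ is transcendental. Then $x_\infty$ converges in law to $X_\infty$ as $\omega\to\infty$.
\end{lemma}
\begin{proof}
The bound \eqref{tail} is uniform in $\omega$. It therefore suffices to show $\E\varphi(\bar x_m)\to\E\varphi(X_m)$ for fixed $m$ and bounded continuous $\varphi$, along an arbitrary sequence $\omega_k\to\infty$. For almost every $\zeta=(\zeta_i)_i$, the vectors $\zeta_i$ span $\R^d$ and $\bar x_0$ has a conditional density given $\zeta$. We fix such a $\zeta$ in Steps A and B.

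For $u\in\TT^d$ and $\psi\in\{0\}\times(\TT^d)^{N-1}$, put
\[
\Phi_n(x,u,\psi):=x+\gamma q^n\sum_iw_i\big((f(x+q^n\zeta_j)+g(u+\psi^j))_j\big)\zeta_i .
\]
Then \eqref{mean} is the recursion
\begin{equation}\label{rec}
\bar x_{n+1}=\Phi_n\big(\bar x_n,\omega(\bar x_n+q^n\zeta_1),\psi_n\big)
\end{equation}
with the relative phases $\psi_n=\psi_n^\omega:=(\omega q^n(\zeta_j-\zeta_1))_j$. Let $\mathcal K_{n,\psi}(x,\cdot)$ be the law of $\Phi_n(x,u,\psi)$ for uniform $u$.

\step{Step A (nondegeneracy)} With $\hat\zeta=\sum_iw_i\zeta_i$, we have
\[
\partial_u\Phi_n=-\gamma\beta q^n\sum_iw_i\,(\zeta_i-\hat\zeta)\,\nabla g(u+\psi^i)^\top .
\]
Choose $d$ affinely independent points $\zeta_i$ on one facet of $\mathrm{Conv}\{\zeta_j\}$. All weights are positive, so $\hat\zeta$ is an interior point and the corresponding vectors $\zeta_i-\hat\zeta$ are linearly independent. By (A2), we can choose the phases $u+\psi^i$ of these $d$ particles so that their gradients $\nabla g$ are linearly independent. Put all other phases at a minimum point of $g$. Then $\partial_u\Phi_n$ is invertible.

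Thus for every $x$ the analytic function $(u,\psi)\mapsto\det\partial_u\Phi_n$ is not identically zero, and its zero set is null. By Fubini's theorem, almost every $\psi$ is \emph{regular}, meaning that $\det\partial_u\Phi_n(x,u,\psi)\ne0$ for almost all $(x,u)$ and all $n$.

\step{Step B (one iteration)} Let $\nu$ be an absolutely continuous probability measure, let $\psi^{(k)}\to\psi$ with $\psi$ regular, and let $c_k\in\R^d$ be arbitrary. We claim that the image of $\nu$ under $x\mapsto\Phi_n(x,\omega_kx+c_k,\psi^{(k)})$ converges in total variation to $\nu\mathcal K_{n,\psi}$, and that this limit is absolutely continuous.

Let $[x]_k$ be the lower corner of the cell containing $x$ in the grid $(\Z^d-c_k)/\omega_k$. Let $X\sim\nu$, and let $u$ be independent and uniform on $(0,1)^d$. Cell averages converge in $L^1$, so the law of $[X]_k+u/\omega_k$ converges to $\nu$ in total variation. The image of this point is
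\[
\Phi_n\big([X]_k+u/\omega_k,\,u,\,\psi^{(k)}\big).
\]
Given $X=x$, this function of $u$ converges in $C^1$ to $\Phi_n(x,\cdot,\psi)$. For almost every $x$ the Jacobian of the limit is nonzero almost everywhere. In this situation the images of Lebesgue measure converge in total variation, and the limit is absolutely continuous \cite{ABP}. (Cover almost all of the cube by disjoint balls on which the limit is a diffeomorphism, and use the change of variables formula and Scheff\'e's lemma on each.) Integrating over $x$ proves the claim.

\step{Step C (the relative phases)} For prescribed $\boldsymbol\psi=(\psi_0,\dots,\psi_{m-1})$, let $J_k(\zeta,\boldsymbol\psi)$ be $\E[\varphi(\bar x_m)\mid\zeta]$ computed from \eqref{rec} with $\omega=\omega_k$. It is continuous in $\boldsymbol\psi$. Let $J(\zeta,\boldsymbol\psi)$ be the same quantity for the chain with kernels $\mathcal K_{n,\psi_n}$. Taking images does not increase $\TV$, so Step B and induction show that, for almost every $(\zeta,\boldsymbol\psi)$,
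\begin{equation}\label{cont}
J_k(\zeta,\boldsymbol\psi^{(k)})\to J(\zeta,\boldsymbol\psi)\quad\text{whenever }\boldsymbol\psi^{(k)}\to\boldsymbol\psi .
\end{equation}
If $\boldsymbol\Psi$ is uniform and independent of $\zeta$, then $\E J(\zeta,\boldsymbol\Psi)=\E\varphi(X_m)$.

A nontrivial character evaluated at $\boldsymbol\psi^\omega$ has the form
\[
\exp\Big(2\pi\mathrm i\,\omega\sum_{j\ge2}\Big(\sum_{n<m}q^nl_n^j\Big)\cdot(\zeta_j-\zeta_1)\Big),\qquad l_n^j\in\Z^d\text{ not all zero}.
\]
One of the inner sums is nonzero because $q$ is transcendental, and $(\zeta_j-\zeta_1)_{j\ge2}$ has a density. The Riemann--Lebesgue lemma and Fej\'er approximation now give $\E I(\zeta,\boldsymbol\psi^\omega)\to\E I(\zeta,\boldsymbol\Psi)$ for every bounded measurable $I$ that is uniformly Lipschitz in $\boldsymbol\psi$. We apply this to
\[
I_p(\zeta,\boldsymbol\psi):=\inf_{k\ge p}\inf_{\boldsymbol\psi'}\big(J_k(\zeta,\boldsymbol\psi')+p\dist(\boldsymbol\psi,\boldsymbol\psi')\big).
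\]
We have $I_p\le J_k$ for $k\ge p$, and $I_p\uparrow J$ almost everywhere by \eqref{cont}. Hence
\[
\liminf_{k\to\infty}\E J_k(\zeta,\boldsymbol\psi^{\omega_k})\ge\E J(\zeta,\boldsymbol\Psi).
\]
The same inequality for $-\varphi$ completes the proof.
\end{proof}

\begin{lemma}\label{L2}
Suppose that {\rm(A1)} and {\rm(A2)} hold. Fix $X_0$ and vectors $\zeta_i$ that span $\R^d$ and sum to zero, and put
\[
A:=\gamma\beta\frac{1-S}{N-1}\sum_i\zeta_i\zeta_i^\top .
\]
Let $\Delta$ be the increment of \eqref{chain} when $X_n=x$ and $q^n=r\in(0,1]$.
\begin{itemize}
\item[(i)] We have $\|\Delta\|\le Cr$ and, locally uniformly in $x$,
\[
\E\Delta=-r^2A\nabla f(x)+O(r^3),\qquad\E[\Delta\Delta^\top]=2Tr^2A+O(r^3).
\]
\item[(ii)] The laws of $X_n$, for all $n\ge0$ and $q\in(0,1)$, form a tight family.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $p=w((g(\theta_0^j))_j)$ and $\bar w(a)=\E\,w((a_j+g(\theta_0^j))_j)$. The vector $p$ is exchangeable and its entries sum to one. Hence $\E p={\bf 1}/N$, and the following two matrices are multiples of $\Pi$, identified by their traces:
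\[
\mathrm{Cov}(p)=\frac{S-1/N}{N-1}\,\Pi,\qquad
D\bar w(0)=-\beta\,\E[\mathrm{diag}(p)-pp^\top]=-\beta\frac{1-S}{N-1}\,\Pi .
\]
Insert $a_j=f(x+r\zeta_j)-f(x)=r\zeta_j\cdot\nabla f(x)+O(r^2)$ in \eqref{chain}, and use $\sum_i\zeta_i=0$ and \eqref{temp}.

\smallskip
\noindent(ii) Below, $c,C>0$ do not depend on $x$ or $r$. For large $\|x\|$ put $e=\nabla f(x)/\|\nabla f(x)\|$, $z_j=\zeta_j\cdot e$ and $t=r\|\nabla f(x)\|$. Then $a=tz+b$ with $\|b\|\le Cr^2$, and
\[
e\cdot\E\Delta=\gamma r\chi(t),\qquad\text{where }\chi(s):=\sum_i\bar w_i(sz+b)z_i .
\]
We have $\min_jz_j\le-c$ and $\bar w_i(sz+b)\le Ce^{-\beta s(z_i-\min_jz_j)}$. So there is a constant $s_0$ with $\chi(s)\le\min_jz_j+C/s\le-c/2$ for $s\ge s_0$. Next, $\chi'$ is $-\beta$ times the expected variance of $z$ under the weights, so $\chi'\le-c$ on $[0,s_0]$. Since $\chi(0)\le Cr^2$, we get $\chi(t)\le Cr^2-cr\|\nabla f(x)\|$ if $t\le s_0$. In both cases,
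\begin{equation}\label{inward}
e\cdot\E\Delta\le-cr^2\qquad\text{for large }\|x\|\text{ and all }r\in(0,1].
\end{equation}

Let $R=(1+f-\min f)^{1/2}$. Boundedness of the Hessian gives $\|\nabla f\|\le CR\le C(1+\|x\|)$. By (A1), $R\to\infty$, $c\le\|\nabla R\|\le C$ and $\nabla^2R\to0$ at infinity. Put $\Lambda=e^{\epsilon R}$. Taylor's formula and \eqref{inward} give, as $\|x\|\to\infty$,
\[
\E\Lambda(x+\Delta)-\Lambda(x)\le r^2\Lambda(x)\big(-c\epsilon+C\epsilon^2+o(1)\big).
\]
On bounded sets the left side is at most $Cr^2$, by (i). For a small fixed $\epsilon>0$ we obtain
\[
\E\Lambda(X_{n+1})\le(1-cq^{2n})\E\Lambda(X_n)+Cq^{2n}
\]
with $c\in(0,1)$. Therefore $\E\Lambda(X_n)\le\max\{\Lambda(X_0),C/c\}$ for all $n$ and $q$.
\end{proof}

\begin{theorem}[Law of the consensus point]\label{T1}
Suppose that {\rm(A1)--(A3)} hold. Fix $\beta,\gamma>0$, and let $T$ be given by \eqref{temp}. Let $q$ range over transcendental numbers. Then, for every bounded continuous $\varphi$,
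\[
\lim_{q\uparrow1}\lim_{\omega\to\infty}\E\varphi(x_\infty)=\frac{\int_{\R^d}\varphi\,e^{-f/T}}{\int_{\R^d}e^{-f/T}} .
\]
If $f$ has a unique global minimizer, then for every $\e>0$,
\[
\lim_{\gamma\downarrow0}\limsup_{q\uparrow1}\limsup_{\omega\to\infty}\PP\big(\dist(x_\infty,\argmin L_\omega)\ge\e\big)=0 .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{L1} and dominated convergence, it suffices to find the limit law of $X_\infty$ for fixed $X_0$ and spanning $\zeta$. Consider the diffusion
\[
dY_t=-A\nabla f(Y_t)\,dt+\sqrt{2TA}\,d\mathsf B_t ,
\]
where $\mathsf B$ is a Brownian motion, and let $(\mathcal P_t)$ be its semigroup. It is nondegenerate, has a Lipschitz drift, and is reversible for the probability measure $\pi\propto e^{-f/T}$. Its generator applied to $f$ is at most $C-cf$. Hence $\mathcal P_t\varphi\to\pi(\varphi)$ locally uniformly as $t\to\infty$ \cite{MT}.

Fix $\tau>0$, and let $n_q$ be the first $n$ with $\sum_{k\ge n}q^{2k}\le\tau$. Give step $n\ge n_q$ the duration $q^{2n}$. As $q\uparrow1$, these durations tend to zero uniformly and their sum tends to $\tau$. By Lemma \ref{L2}(ii), every sequence $q\uparrow1$ has a subsequence along which $X_{n_q}$ converges in law to some $\nu_\tau$. By Lemma \ref{L2}(i) and the diffusion approximation theorem \cite[Theorem 7.4.1]{EK}, $\E\varphi(X_\infty)\to\nu_\tau(\mathcal P_\tau\varphi)$ along this subsequence. All possible $\nu_\tau$, for all $\tau$, belong to one tight family. Letting $\tau\to\infty$ proves the first assertion.

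For the second, note that $\min L_\omega\to\min f+\min g$. So all minimizers of $L_\omega$ converge to the minimizer of $f$. As $\gamma\to0$ we have $T\to0$, and $\pi$ converges to the Dirac mass at that point.
\end{proof}

\begin{remark}\label{R3}
\begin{enumerate}
\item The oscillation is needed. Let $g=0$, fix $\beta$ and $\gamma$, and let $\zeta$ be $\epsilon$ times a fixed spanning shape. Put $r=\epsilon q^n$. The expansion in Lemma \ref{L2}(i) gives $f(\bar x_{n+1})-f(\bar x_n)\le-cr^2\|\nabla f(\bar x_n)\|^2+O(r^3)$, locally uniformly. For small $\epsilon$, a swarm started near a nondegenerate local minimizer therefore stays near it for every $q$.
\item The temperature \eqref{temp} tends to zero as $N\to\infty$, and as $h\to0$ with $\lambda_0,\lambda_1$ fixed. It is thus an effect of a finite swarm in discrete time.
\end{enumerate}
\end{remark}

\section{Discrete Ad-CBO with a Gaussian rough objective function}\label{sec:4}
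Theorem \ref{T1} concerns a limit of objective functions. We now prove a non-asymptotic estimate and apply it to a single objective function that is rough at all scales.

\subsection{A non-asymptotic error estimate}
We assume the following.
\begin{itemize}
\item[(B1)] $N=d+1$, and the initial data are deterministic with $\|x_0^i-x_0^j\|=r_0\in(0,1/2]$ for $i\ne j$.
\item[(B2)] $L=U+W$ on $\TT^d$. The function $U$ is deterministic and $B$-Lipschitz, with $B\ge1$. The field $W$ is continuous, centered and Gaussian, with $\E[W(x)W(y)]=K(\dist(x,y))$, where $K$ is nonincreasing and vanishes on $[\ell,\infty)$.
\end{itemize}
All probabilities refer to $W$. We write $x_n^i=\bar x_n+r_n\xi_i$ with $r_n=q^nr_0$, so that $\sum_i\xi_i=0$ and $\sum_i\xi_i\xi_i^\top=\frac12I$. Put $v(r)=K(0)-K(r)$ and
\begin{equation}\label{etaT}
\eta_n:=\frac{\gamma\beta r_n^2}{2N},\quad T_n:=\frac{\gamma\beta v(r_n)}{2N},\quad s_n:=\sqrt{2\eta_nT_n},\quad
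D_rU(x):=\frac2r\sum_iU(x+r\xi_i)\xi_i .
\end{equation}
These play the roles of a time step, a temperature, a noise level and a gradient. Note that $\|D_rU\|\le B\sqrt d$, and that $D_rU=\nabla U$ for affine $U$.

Fix an index $n_0\ge0$, and set $\eta=\eta_{n_0}$, $T=T_{n_0}$ and $\tau=\sum_{n\ge n_0}\eta_n=\eta/(1-q^2)$. Our last assumption is:
\begin{itemize}
\item[(B3)] $\eta<1\le\tau$, $\ \ell\le\eta^5$, $\ \beta^2K(0)\le\eta^4$, and the number $Q$ is an upper bound for each of
\[
N,\quad T,\quad 1/T,\quad\tau,\quad\log(1/\eta),\quad n_0\eta,\quad K(0),\quad\osc U,\quad e^{\beta\osc U}.
\]
\end{itemize}
We write $X\lesssim Y$ if $X\le Q^CY$ for an absolute constant $C$. In Lemmas \ref{L3}--\ref{L6} we assume (B1)--(B3) and
\begin{equation}\label{small}
B^3\eta^{1/5}\le Q^{-C_*}
\end{equation}
for a sufficiently large absolute constant $C_*$.

By the triangle inequality in $L^2(\PP)$, $v(r)\le k^2v(r/k)$ for $r\le1/2$ and $k\in\mathbb N$. Since $v$ is nondecreasing, $v(tr)\ge t^2v(r)/4$ for $t\in(0,1]$. Consequently $T_n$ is nonincreasing, $s_{n+1}\le qs_n$, and
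\begin{equation}\label{sched}
T_n\ge\frac T4q^{2(n-n_0)},\qquad\frac{dB^2\eta_n}{T_n}\le\frac{4dB^2\eta}{T}\le1,\qquad n\ge n_0 .
\end{equation}
Let $n_1$ be the first index with $s_{n_1}\le\eta^2$. From $1-q\ge\eta/(2\tau)$, \eqref{small} and \eqref{sched}, we get
\begin{equation}\label{n1}
n_0<n_1\lesssim\eta^{-1},\qquad q^{2(n_1-n_0)}\le\tfrac12 .
\end{equation}

Let $\mathcal G_n$ be generated by the values $W(x_k^i)$ with $k<n$. Then $\bar x_n$ is $\mathcal G_n$-measurable. We call step $n$ \emph{fresh} if $\dist(x_n^i,x_k^j)\ge\ell$ on $\TT^d$ for all $k<n$ and $i,j\in[N]$.

\begin{lemma}\label{L3}
{\rm(i)} If step $n$ is fresh, the conditional law of $\Pi(W(x_n^i))_i$ given $\mathcal G_n$ is $\mathcal N(0,v(r_n)\Pi)$.

\noindent{\rm(ii)} For every $n$, $\ \E\max_{i,j}|W(x_n^i)-W(x_n^j)|^2\le2N(n+1)v(r_n)$.
\end{lemma}
\begin{proof}
List the evaluation points in order as $z_1,z_2,\dots$. Each $z_k$ is determined by the earlier values. By induction, the conditional law of $W$ given the first $k$ values is Gaussian, and is given by the usual formulas with $z_1,\dots,z_k$ treated as fixed. At a fresh step the covariances between the new and the old points vanish. The new values therefore have conditional mean zero and covariance $K(r_n)+v(r_n)\delta_{ij}$. This proves (i).

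Let $\mathcal H$ be the reproducing kernel Hilbert space of $W$. The conditional mean after $k$ evaluations is $m_k=\sum_{l\le k}G_le_l$. Here the $e_l$ are the Gram--Schmidt orthonormalization in $\mathcal H$ of the functions $K(\dist(\cdot,z_l))$, with dependent terms omitted. Each normalized innovation $G_l$ is conditionally standard normal. Thus $\E\|m_k\|_{\mathcal H}^2\le k$. Moreover $m_k(z_l)=W(z_l)$ for $l\le k$, and
\[
|m_k(x)-m_k(y)|^2\le2v(\dist(x,y))\|m_k\|_{\mathcal H}^2 .
\]
Taking $k=N(n+1)$ gives (ii).
\end{proof}

\begin{lemma}\label{L4}
The probability that some step $n\le n_1$ is not fresh is $\lesssim\eta$.
\end{lemma}
\begin{proof}
Step $0$ is fresh. Suppose that step $n<n_1$ is fresh, and condition on $\mathcal G_n$. By Lemma \ref{L3}(i), the weights have the law of
\[
p=w\big((U(x_n^i)-\sqrt{v(r_n)}\,G_i)_i\big),
\]
where $G$ is standard normal in $\R^N$. Let $R=\log(1/\eta)$. The event $\max_i|G_i|>R$ has probability $\lesssim\eta^3$. On its complement, $p_i\ge e^{-\beta\osc U-2}/N\gtrsim1$, because $\beta\sqrt{v(r_n)}R\le1$.

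Let $c_i$ be the first coordinate of $\xi_i$, and choose $j$ with $c_j$ maximal. Since $\sum_ic_i=0$ and $\sum_ic_i^2=1/2$, we have $(2N)^{-1/2}\le c_j-\min_ic_i\le1$. The derivative of the first coordinate of $\bar x_{n+1}$ with respect to $G_j$ is
\[
\sqrt2Ns_n\,p_j\sum_ip_i(c_j-c_i).
\]
On the cube $[-R,R]^N$ it lies between $Q^{-C}s_n$ and $Q^Cs_n$.

Fix the other $G_i\in[-R,R]$ and a number $z$. Consider the values $G_j\in[-R,R]$ for which this coordinate belongs to $z+\Z+[-\ell,\ell]$. They form $\lesssim1+s_n$ intervals, each of length $\lesssim\ell/s_n$. As $s_n>\eta^2$, their total length is $\lesssim\ell\eta^{-2}\le\eta^3$. A union bound over the $N^2(n+1)$ pairs of new and old points shows that step $n+1$ fails to be fresh with conditional probability $\lesssim n_1\eta^3$. Summing over $n<n_1$ and using \eqref{n1} completes the proof.
\end{proof}

Let $Z_n$ be independent standard normal vectors in $\R^d$. We compare Ad-CBO with the Langevin chain
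\begin{equation}\label{ula}
X_{n+1}=X_n-\eta_nD_{r_n}U(X_n)+s_nZ_n,\qquad n\ge n_0,
\end{equation}
where $X_{n_0}$ has the law of $\bar x_{n_0}$ and is independent of the $Z_n$.

\begin{lemma}\label{L5}
We have $\TV(\bar x_{n_1},X_{n_1})\lesssim\eta$ and $\E\sum_{n\ge n_1}\|\bar x_{n+1}-\bar x_n\|\lesssim\eta^{1/2}$.
\end{lemma}
\begin{proof}
Define $\Psi:{\bf 1}^\perp\to{\bf 1}^\perp$ by $\Psi_i(y)=Ne^{y_i}/\sum_je^{y_j}-1$. Then
\[
\bar x_{n+1}-\bar x_n=\frac{\gamma r_n}N\sum_i\Psi_i(y)\xi_i,\qquad y:=-\beta\,\Pi(L(x_n^i))_i .
\]

\step{Step A (linearization)} Condition on $\mathcal G_n$ at a fresh step $n\ge n_0$. Then $y$ is Gaussian on ${\bf 1}^\perp$ with mean $y_0=-\beta\Pi(U(x_n^i))_i$ and covariance $\varsigma^2\Pi$, where $\varsigma=\beta\sqrt{v(r_n)}\le\eta^2$. By \eqref{sched}, $\|y_0\|^2\le d\beta^2B^2r_n^2\le\varsigma^2$. If $\Psi(y)$ is replaced by $y$, the step has exactly the law \eqref{ula}.

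The map $\Psi$ is the gradient of a function with positive definite Hessian on ${\bf 1}^\perp$. So it is injective with positive Jacobian. It satisfies $\Psi(0)=0$, $D\Psi(0)=I$ and $\|D^2\Psi\|\le CN$. Let $\phi$ be the density of $y$. We use $1-ab\le(1-a)_++(1-b)_+$ for $a,b\ge0$, and $1-a\le-\log a$, to find
\begin{align*}
\TV(\Psi(y),y)&=\E\Big(1-\frac{\phi(\Psi(y))}{\phi(y)}\det D\Psi(y)\Big)_+\\
&\le\E\Big[\frac{2\|y-y_0\|\,\|\Psi(y)-y\|+\|\Psi(y)-y\|^2}{2\varsigma^2}+d\,\|D\Psi(y)-I\|\Big]\le CN^4\varsigma .
\end{align*}
Now couple the two processes step by step, starting from $X_{n_0}=\bar x_{n_0}$. By Lemma \ref{L4}, they separate by time $n_1$ with probability $\lesssim\eta+n_1\eta^2\lesssim\eta$.

\step{Step B (the remaining path)} For any $a\in\R^N$ we have $\sum_i|w_i(a)-1/N|\le\beta\max_{i,j}|a_i-a_j|$. For $n\ge n_1$, Lemma \ref{L3}(ii) and \eqref{sched} therefore give
\[
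\E\|\bar x_{n+1}-\bar x_n\|\lesssim B\eta_n+s_n\sqrt{n+1}\lesssim s_n\sqrt{n+1}.
\]
The sum over $n\ge n_1$ is $\lesssim\eta^2\sum_{k\ge0}q^k\sqrt{n_1+k+1}\lesssim\eta^{1/2}$.
\end{proof}

The next estimate is proved in Appendix \ref{apdx}. It is essential that the bound is polynomial in $B$ and involves no higher derivatives of $U$.

\begin{lemma}\label{L6}
With $\alpha=\alpha(U,T)$, we have $\E U(X_{n_1})-F_T(U)\lesssim e^{-\alpha\tau/8}+B^3\eta^{1/5}$.
\end{lemma}

\begin{theorem}[Error estimate]\label{T2}
There is an absolute constant $C_0$ such that, under {\rm(B1)--(B3)},
\[
\E\,U(\bar x_n)\le F_T(U)+Q^{C_0}\big(e^{-\alpha(U,T)\tau/8}+B^3\eta^{1/5}\big)\qquad\text{for }\ Q^{C_0}/\eta\le n\le\infty .
\]
\end{theorem}
\begin{proof}
We always have $U\le F_T(U)+Q$. So if \eqref{small} fails, the assertion holds with any $C_0\ge C_*+1$. Otherwise Lemma \ref{L5} gives $|\E U(\bar x_n)-\E U(X_{n_1})|\lesssim\eta+B\eta^{1/2}$ for $n\ge n_1$. We conclude by Lemma \ref{L6} and \eqref{n1}.
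\end{proof}

\begin{corollary}[Polynomial complexity]\label{C1}
Let $L=U+W$ satisfy {\rm(B2)} with $0<K(0)\le1$. For $T,\e>0$ put
\[
D:=2+d+B+T+T^{-1}+\e^{-1}+\alpha(U,T)^{-1}.
\]
There is an absolute constant $C_1$ with the following property. If $\ell\le D^{-C_1}\sqrt{K(0)}$, then there are $r_0,\beta,q,\gamma$, depending only on $d,D,T,K(0)$, such that for all initial data satisfying {\rm(B1)},
\[
\E\,U(\bar x_n)\le F_T(U)+\e\qquad\text{for }\ D^{C_1}\le n\le\infty .
\]
\end{corollary}
\begin{proof}
Take $n_0=0$, $Q=D^c$ with a large absolute constant $c$, and
\begin{gather*}
\tau=8D\log(2DQ^{C_0}),\qquad\eta=(2D^4Q^{C_0})^{-5},\qquad\beta=\eta^2,\\
r_0^2=K(0)\eta/T,\qquad q^2=1-\eta/\tau,\qquad\gamma=2N\eta/(\beta r_0^2).
\end{gather*}
For large $C_1$ we have $\ell\le\min\{\eta^5,r_0\}$. Hence $v(r_0)=K(0)$, $\eta_0=\eta$, $T_0=T$, and (B3) holds. Each of the two error terms in Theorem \ref{T2} is at most $1/(2D)\le\e/2$.
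\end{proof}

For example, let $U(x)=\sum_lu_l(x_l)$ with arbitrary $1$-Lipschitz periodic $u_l$, and let $T\le1$. Then $F_T(U)\le\min U+dT\log(e/T)$, and $\alpha\ge Te^{-4/T}$ by tensorization. Under the stated condition on $W$, any fixed accuracy per coordinate is thus reached in a number of steps polynomial in $d$.

\subsection{Convergence to the global minimizer}
For $H\in(0,1)$ and an amplitude $a>0$, the periodic fractional Brownian field is the continuous centered Gaussian field $V$ on $\TT^d$ with
\[
\E[V(x)V(y)]=a^2\sum_{k\in\Z^d\setminus\{0\}}\|k\|^{-d-2H}\cos\big(2\pi k\cdot(x-y)\big).
\]
Its paths are H\"older continuous of every order below $H$.

\begin{theorem}[Global convergence]\label{T3}
Let $d\ge1$, $H\in(74/75,1)$ and $a>0$. Let $f$ be any Lipschitz function on $\TT^d$, and let $L=f+V$. Fix $\beta>0$ and initial data satisfying {\rm(B1)}. Run \eqref{adcbo} with
\[
(\lambda_0+\lambda_1)h=\gamma,\qquad\lambda_0h=\frac{\gamma^{1-1/H}}{\log\gamma}.
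\]
Then $L$ has almost surely a unique global minimizer $x_\sharp\in\TT^d$, and as $\gamma\to\infty$,
\[
x_\infty\to x_\sharp\ \text{ in }\TT^d\qquad\text{and}\qquad L(x_\infty)\to\min L,\qquad\text{in probability}.
\]
\end{theorem}
\begin{proof}
We regard the scales of $V$ below $\ell$ as the field $W$, and those above $\ell$ as part of $U$. In this proof, constants may depend on $d,H,a,\beta,r_0$ and $f$.

\step{Step A (splitting the field)} We use a standard decomposition into scales of finite range, cf.\ \cite{HaS}. Let $\kappa=\psi*\psi$, where $\psi\ge0$ is smooth, radial, radially nonincreasing, nonzero and supported in the ball of radius $1/2$. Then $\kappa$ is radially nonincreasing, is supported in the unit ball, and has $\hat\kappa\ge0$. We also write $\kappa(r)$ for its radial profile. By scaling, we can normalize $\psi$ so that
\[
\int_0^\infty t^{2H+d-1}\hat\kappa(tk)\,dt=a^2\|k\|^{-d-2H},\qquad k\ne0 .
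\]
For $\ell<1/2$, let $W$ be the field in (B2) with
\[
K(r)=\int_0^\ell t^{2H-1}\kappa(r/t)\,dt .
\]
Let $V^\ell$ be an independent stationary centered Gaussian field whose covariance has the Fourier coefficients $\int_\ell^\infty t^{2H+d-1}\hat\kappa(tk)\,dt$ for $k\ne0$, and $0$ for $k=0$. Then $V^\ell+W$ has the law of $V$ up to a random additive constant. Such a constant affects neither \eqref{adcbo} nor $L-\min L$. So we may take $L=U+W$ with $U=f+V^\ell$.

The coefficients of $V^\ell$ are $O(\|k\|^{-d-2H}(1+\ell\|k\|)^{-m})$ for every $m$. Hence its first and second derivatives have variances $O(\ell^{2H-2})$ and $O(\ell^{2H-4})$. The increments of $V^\ell$ and $W$ have variance $O(\|x-y\|^{2H})$, and $K(0)=O(\ell^{2H})$. Kolmogorov's criterion and Dudley's entropy bound \cite{AT} give
\begin{equation}\label{sup}
\begin{gathered}
\E\|V^\ell\|_{C^{1/2}}\le C,\qquad\E\|\nabla V^\ell\|_\infty\le C\ell^{H-1}\sqrt{\log(1/\ell)},\\
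\E\|W\|_\infty\le C\ell^H\sqrt{\log(1/\ell)}.
\end{gathered}
\end{equation}
Finally, since $H<1$, there is $c_H\in(0,\infty)$ such that
\begin{equation}\label{vario}
\frac{v(r)}{r^{2H}}=\int_0^{\ell/r}t^{2H-1}\big(\kappa(0)-\kappa(1/t)\big)\,dt\to c_H\qquad\text{as }\ell/r\to\infty .
\end{equation}

\step{Step B (choice of scales)} Fix $T_*\in(0,1/2)$. Let $n_0$ be the first index with $\gamma\beta c_Hr_{n_0}^{2H}\le2NT_*$, and put $\ell=\eta^5$. As $\gamma\to\infty$, with constants that also depend on $T_*$,
\[
r_{n_0}\asymp\gamma^{-1/(2H)},\qquad\eta\asymp\gamma^{-(1-H)/H},\qquad\tau\asymp\log\gamma,\qquad n_0\eta=O(\log^2\gamma).
\]
Since $5(1-H)<1/2$, we have $\ell/r_{n_0}\to\infty$. So $T\to T_*$ by \eqref{vario}. Also $\beta^2K(0)=O(\eta^{10H})\le\eta^4$ for large $\gamma$.

Choose $H'\in(74/75,H)$ and $M\ge1$, and put $B=\ell^{H'-1}$. By \eqref{sup}, the event
\[
\Omega_M:=\{\|U\|_{C^{1/2}}\le M\text{ and }U\text{ is }B\text{-Lipschitz}\}
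\]
has probability at least $1-C/M-o(1)$. On this event, (B3) holds with $Q=\log^3\gamma$ for large $\gamma$. Moreover $\alpha(U,T)\ge Te^{-16M/T}$ by \eqref{HS}, and $B^3\eta^{1/5}=\eta^{1/5-15(1-H')}$ has a positive exponent. Thus both error terms in Theorem \ref{T2} tend to zero, uniformly on $\Omega_M$.

\step{Step C (conclusion)} Restricting the integral in \eqref{free} to a cube of side $T^2$ around a minimizer of $U$, we get
\[
F_T(U)-\min U\le CMT+2dT\log(1/T)\qquad\text{on }\Omega_M .
\]
Also $L(x_\infty)-\min L\le U(x_\infty)-\min U+2\|W\|_\infty$. We apply Theorem \ref{T2} conditionally on $V^\ell$, and then Markov's inequality and \eqref{sup}. For every $\e>0$,
\[
\limsup_{\gamma\to\infty}\PP\big(L(x_\infty)-\min L>2\e\big)\le\frac CM+\frac{CMT_*+2dT_*\log(1/T_*)}{\e},
\]
where $C$ is independent of $M$ and $T_*$. The left side does not depend on $M$ or $T_*$ either. Letting $T_*\to0$ and then $M\to\infty$ gives $L(x_\infty)\to\min L$ in probability.

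Since $\mathrm{Var}(V(x)-V(y))>0$ for $x\ne y$ in $\TT^d$, the minimizer is almost surely unique \cite[Lemma 2.6]{KP}. By compactness, $\min\{L(x):\dist(x,x_\sharp)\ge\e\}>\min L$ almost surely. Hence $x_\infty\to x_\sharp$ in probability.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The parameter curve depends only on $H$. Along a sufficiently sparse deterministic sequence $\gamma_k\to\infty$, the convergence holds for almost every realization of $L$.
\item No cooling schedule is imposed. The parameters are constant during a run, and the temperature $T_n$ in \eqref{etaT} decreases because the swarm contracts.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:5}
For the two classes of objective functions considered here, the average drift can replace noise. The roughness provides the fluctuations, and a large ratio $\lambda_1/\lambda_0$ provides the time to equilibrate. Neither $N$ nor $\beta$ has to grow. By \eqref{tail}, the number $d+1$ of particles cannot be reduced.

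The results have several limitations. They assume exact arithmetic, and the parameters are far from those of the experiments in \cite{BHMYY}. Theorem \ref{T1} is an iterated limit without a rate. It locates the global minimizer but does not control the oscillatory term at the consensus point. Theorem \ref{T3} is set on the torus, and it uses a regular simplex to match the isotropy of the field. We have not optimized the bound $H>74/75$, and we do not know whether the theorem holds for all $H\in(0,1)$. Explicit deterministic fractals, such as Weierstrass functions, and time-dependent objectives are also left open.

\appendix
\section{Upper bound of the free energy}\label{apdx}
We prove Lemma \ref{L6}. The argument follows the interpolation method of Vempala and Wibisono \cite{VW}. We apply it to a smoothed density, so that no continuity estimate for the drift is needed.

We work on $\TT^d$ and shift the index so that $n_0=0$. Put
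\[
\delta=\eta^{2/5},\qquad b_n=-D_{r_n}U,\qquad t_n=\sum_{k<n}\eta_k=\tau(1-q^{2n}).
\]
Let $\phi_\delta$ be the periodized density of $\mathcal N(0,\delta^2I)$, and let $U_\delta=U*\phi_\delta$. Let $Z,Z'$ be standard normal vectors, independent of each other and of the chain. For $t\in[t_n,t_{n+1}]$ define
\[
Y_t:=X_n+(t-t_n)b_n(X_n)+\sqrt{\delta^2+2T_n(t-t_n)}\,Z .
\]
The density $\rho_t$ of $Y_t$ is smooth and positive, and the two definitions at $t=t_{n+1}$ give the same density. Differentiating the Gaussian kernel yields
\begin{equation}\label{FP}
\partial_t\rho_t=T_n\Delta\rho_t-\nabla\cdot(\bar b_t\rho_t),\qquad\bar b_t(y):=\E[b_n(X_n)\mid Y_t=y].
\end{equation}

\step{Step A (the law of $X_n$ is nearly invariant under small shifts)} Suppose that $t_n\ge\delta$. Since $\eta\le\delta$, there is $k<n$ with $\delta\le t_n-t_k\le2\delta$. Compare $X_n$ with $X':=X_k+\sum_{j=k}^{n-1}s_jZ_j$. By the chain rule, the relative entropy of their laws is at most
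\[
\sum_{j=k}^{n-1}\frac{\eta_j\|b_j\|_\infty^2}{4T_j}\lesssim\frac{B^2\delta}{T_n}.
\]
Pinsker's inequality gives $\TV(X_n,X')\lesssim B\sqrt{\delta/T_n}$. The Gaussian sum in $X'$ has variance at least $2\delta T_n$ in each coordinate, so $\TV(X',X'+z)\le\|z\|/\sqrt{\delta T_n}$. Let $\nu_n$ be the density of $X_n$. Using \eqref{sched}, we obtain
\[
\epsilon_n:=\frac12\iint\phi_\delta(x-y)\,|\nu_n(x)-\nu_n(y)|\,dx\,dy\lesssim B\sqrt{\delta/T_n}\lesssim B\eta^{1/5}q^{-n}.
\]

\step{Step B (the effective drift is close to $-\nabla U_\delta$)} We still suppose $t_n\ge\delta$, and put $Y'=X_n+\delta Z$. Comparing two Gaussian laws conditionally on $X_n$, we get
\[
\epsilon':=\TV\big((X_n,Y_t),(X_n,Y')\big)\lesssim\frac{B\eta}\delta+\frac\eta{\delta^2}\lesssim B\eta^{1/5}.
\]
Since $\phi_\delta$ is even, $\TV((X_n,Y'),(Y',X_n))=\epsilon_n$. In particular, $\TV(X_n,Y_t)\le\epsilon_n+\epsilon'$. The pair $(Y',X_n)$ has the law of $(X_n+\delta Z',X_n)$. The triangle inequality therefore gives
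\[
\TV\big((X_n,Y_t),(Y_t+\delta Z',Y_t)\big)\le2(\epsilon_n+\epsilon').
\]
We test both laws with $(x,y)\mapsto b_n(x)\cdot e(y)$, where $e$ is any measurable field with $\|e\|\le1$. This shows
\[
\int\|\bar b_t-b_n*\phi_\delta\|\,\rho_t\le4\|b_n\|_\infty(\epsilon_n+\epsilon').
\]
Since $\|\bar b_t-b_n*\phi_\delta\|\le2\|b_n\|_\infty\lesssim B$, the integral of the square is $\lesssim B^3\eta^{1/5}q^{-n}$.

Next, $b_n*\phi_\delta=-D_{r_n}U_\delta$. We have $\|\nabla^2U_\delta\|_\infty\lesssim B/\delta$ and $r_n^2\le K(0)\eta/T\lesssim\eta$. By Taylor's formula,
\[
\|b_n*\phi_\delta+\nabla U_\delta\|_\infty^2\lesssim B^2\eta/\delta^2=B^2\eta^{1/5}.
\]
Put $\mathcal R_t=\bar b_t+\nabla U_\delta$. The steps with $t_n<\delta$ have total duration at most $2\delta$, and there we use $\|\mathcal R_t\|\lesssim B$. Since $\sum_n\eta_nq^{-n}=\eta/(1-q)\le2\tau$, we conclude that
\begin{equation}\label{resid}
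\int_0^\tau\!\!\int\|\mathcal R_t\|^2\rho_t\,dy\,dt\lesssim B^3\eta^{1/5}.
\end{equation}

\step{Step C (decay of the free energy)} For $t\in[t_n,t_{n+1})$ define
\[
\mathcal E(t):=\int U_\delta\,\rho_t+T_n\int\rho_t\log\rho_t,\qquad u_t:=\nabla U_\delta+T_n\nabla\log\rho_t .
\]
The entropy integral is nonnegative and $T_n$ is nonincreasing, so $\mathcal E$ has no upward jumps. Equation \eqref{FP} reads $\partial_t\rho_t=\nabla\cdot(\rho_t(u_t-\mathcal R_t))$. Between the jumps,
\begin{equation}\label{diss}
\mathcal E'(t)=-\int u_t\cdot(u_t-\mathcal R_t)\,\rho_t\le-\frac12\int\|u_t\|^2\rho_t+\frac12\int\|\mathcal R_t\|^2\rho_t .
\end{equation}
We have $\|U_\delta-U\|_\infty\le B\delta\sqrt d$, so \eqref{HS} and \eqref{small} give $\alpha(U_\delta,T)\ge\alpha/2$. For $t\le\tau/2$ we have $T_n\in[T/8,T]$ by \eqref{sched}. Then \eqref{lsi} implies
\[
\int\|u_t\|^2\rho_t\ge\frac\alpha2\big(\mathcal E(t)-F_{T_n}(U_\delta)\big)\ge\frac\alpha2\big(\mathcal E(t)-F_T(U_\delta)\big).
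\]
Initially $\rho_0\le(1+1/\delta)^d$, so $\mathcal E(0)-F_T(U_\delta)\le\osc U+Td\log(1+1/\delta)\lesssim1$.

We apply Gr\"onwall's lemma on $[0,\tau/2]$, and discard the negative term in \eqref{diss} afterwards. Together with \eqref{resid}, this gives
\[
\mathcal E(t)-F_T(U_\delta)\lesssim e^{-\alpha\tau/8}+B^3\eta^{1/5},\qquad\tau/2\le t<\tau .
\]
By \eqref{n1}, we may take $t=t_{n_1}$. Finally,
\[
\E U(X_{n_1})\le\mathcal E(t_{n_1})+2B\delta\sqrt d,\qquad F_T(U_\delta)\le F_T(U)+B\delta\sqrt d .
\]
This proves Lemma \ref{L6}.\qed

\end{document}
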